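\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Lipschitz constants of random ReLU networks: a short proof]
{A short proof of the optimal estimates for the $\ell^p$-Lipschitz
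constants of deep random ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dirksen, Finke, Geuchen, St\"oger and Voigtlaender showed that a zero-bias
ReLU network on $\RR^d$ with $L$ hidden layers of width $N$ and Gaussian
weights has $\ell^p$-Lipschitz constant of order
$\max\{d^{1/2},d^{1-1/p}\}\sqrt{\ln(\ee L)}$ for all $p\in[1,\infty]$, with
high probability, if $N\gtrsim dL^6\ln(\ee L)$. We give a short,
self-contained proof, which needs only $N\gtrsim dL^2\ln(\ee L)$. The upper
and the lower bound follow from the same recursion for the distance between
the Jacobians at two inputs. The recursion holds for all inputs at once
because, by a sign symmetry, the network has on average at most
$(\ee NL/d)^d$ activation patterns. For arbitrary symmetric biases, this
symmetry also gives an upper bound that is optimal when $N/d$ is polynomial
in $L$.
\end{abstract}
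\maketitle

\section{Introduction}

A small change of the input can have a large effect on the output of a
neural network \cite{Sz}. For a network $\Phi:\RR^d\to\RR$ and perturbations
measured in $\ell^p$, the worst case is described by
\[
\Lip_p(\Phi):=\sup_{x\neq y}\frac{|\Phi(x)-\Phi(y)|}{\|x-y\|_p},
\qquad p\in[1,\infty].
\]
We study these constants at the start of training, for a ReLU network with
$L$ hidden layers of width $N$. The weights are independent centered
Gaussians, of variance $2/N$ in the hidden layers and of variance $1$ in the
output layer. This is a version of the He initialization \cite{He}.

For $p=2$, an upper bound of order $\sqrt{d\ln N}$ for wide zero-bias
networks was obtained in \cite{BGW}, and a lower bound of order $\sqrt d$ in
\cite{GSTV}. Dirksen, Finke, Geuchen, St\"oger and Voigtlaender \cite{DFGSV}
then found the exact order for every $p$. Their proof, the only one we know
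of, consists of two separate arguments. The upper bound combines pointwise
estimates for a randomized gradient, local estimates for random hyperplane
tessellations, and an induction that controls products of partial Jacobians
with sparse diagonal matrices. The lower bound passes to finite differences
and analyzes their covariance through the iterates of the arc-cosine kernel.
We replace both arguments by one recursion, which requires none of these
ingredients.

\subsection{Main results for the zero-bias case}
Put $A_p(d):=\max\{d^{1/2},d^{1-1/p}\}$. Suppose that $d\ge3$, that
$d\ln(\ee L)$ exceeds an absolute constant, and that
$N\gtrsim dL^2\ln(\ee L)$. Theorem~\ref{thm:main} states that, with
probability at least $1-\exp(-cd\ln(\ee L))$,
\[
\Lip_p(\Phi)\asymp A_p(d)\sqrt{\ln(\ee L)}
\qquad\text{for all }p\in[1,\infty].
\]
This is \cite[Theorem~5.3]{DFGSV} under a weaker condition on the width; see
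Table~\ref{tab}.

To describe the proof, let $u_\ell$ and $v_\ell$ be the derivatives of the
$\ell$-th layer at two inputs $x$ and $y$, taken in the same unit direction.
We show that, uniformly in the inputs and the direction,
\begin{equation}\label{eq:intro}
\|u_{\ell+1}-v_{\ell+1}\|_2^2=\|u_\ell-v_\ell\|_2^2
+2\langle u_\ell,R_\ell v_\ell\rangle
+O\Big(\sqrt{d\ln(\ee NL/d)/N}\Big).
\end{equation}
Here $R_\ell$ is an explicit positive semidefinite matrix whose norm is
comparable to the angle between the images of $x$ and $y$ in layer $\ell$.
Estimating the middle term from above shows that unit inputs at distance
much less than $1/L$ have nearby Jacobians. Estimating it from below shows
that the Jacobians are separated once the distance reaches order $1/L$. Thus
there are about $(\ee L)^d$ essentially different Jacobians. The inequalities
of Dudley and Sudakov, applied to the output layer, turn this into the two
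bounds.

\begin{table}[ht]
\begin{tabular}{lccl}
\toprule
Bound & Width in \cite{DFGSV} & Width here & Reference\\
\midrule
upper & $dL^4\ln^2(\ee L)$ & $dL^2\ln(\ee L)$ & Theorem~\ref{thm:upper}\\
      &                    & $dL\ln(\ee L)$   & Remark~\ref{rem:bias}(3)\\
lower & $dL^6\ln(\ee L)$   & $dL^2\ln(\ee L)$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\medskip
\caption{Sufficient widths for zero-bias networks, up to absolute constants.}
\label{tab}
\end{table}

\subsection{Main results for the general (non-zero bias) case}
The counting lemma behind \eqref{eq:intro} allows any symmetric bias
distributions. For $N\gtrsim dL\ln(\ee L)$, it gives in a few lines
\[
\Lip_p(\Phi)\lesssim A_p(d)\sqrt{\ln(\ee L)+\ln(N/d)}
\]
with high probability; see Theorem~\ref{thm:bias}. The corresponding bound in
\cite[Theorem~6.3]{DFGSV} has $L$ in place of $\ln(\ee L)$, and it depends on
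the densities and tails of the biases. As in \cite{DFGSV}, the lower bound
carries over to arbitrary biases.

\subsection{Related work}
\begin{enumerate}[leftmargin=*]
\item \textbf{Lipschitz constants of random networks.}
We keep the outer frame of \cite{DFGSV}: conditioning on the hidden layers,
Dudley's inequality with a count of activation patterns at the finest scales,
and Sudakov's inequality for inputs at distance $1/L$ and two fixed
directions. No result of that paper is used. Worst-case pattern counts
entered the subject earlier in \cite{NMM,GSTV}.

\item \textbf{The weight distribution condition.}
The matrix in Lemma~\ref{lem:R}, the condition in Lemma~\ref{lem:layer}, and
the idea of iterating it through the layers are due to Hand and Voroninski
\cite{HV}, who studied compressed sensing with generative priors; see also
\cite{DRZ}. Cocola \cite{Co} observed that the condition is needed only on
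the range of the preceding layers. We prove the version we need by the
classical Vapnik--Chervonenkis symmetrization. Matzberger and Prochno
\cite{MP} recently used Cocola's condition to limit how much a deep network
contracts distances. They keep only the neurons that are active for both
inputs, as we do in Step~1 of Proposition~\ref{prop:sep}.

\item \textbf{Activation patterns and sign symmetry.}
Hanin and Rolnick \cite{HR} showed that the expected number of activation
regions per unit volume is governed by the total number of neurons, under
assumptions on the gradients and the bias densities. Recent asymptotic
formulas appear in \cite{OH}. Our Lemma~\ref{lem:count} is a global count that
also covers zero biases. It adapts the sign-averaging argument of Wendel
\cite{We} and Cover \cite{Cov}. Sign changes of the weights were used to
identify the law of the gradient at one fixed input in \cite{HN,BBC} and
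\cite[Appendix~B]{DFGSV}. We fix the pattern instead of the input, and so
treat all inputs together.
\end{enumerate}

\subsection{Structure of the paper}
Section~\ref{sec:setting} fixes the model and states the textbook facts we
use. Section~\ref{sec:jac} proves \eqref{eq:intro}.
Sections~\ref{sec:upper} and~\ref{sec:lower} deduce the two halves of the
main theorem, and Section~\ref{sec:bias} treats biases. All proofs are given
in full in the main text.

\subsection{Notation}
The letters $C,c$ denote positive absolute constants that may change from
line to line, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants. We
write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\ran M$ for
the range of a matrix, and $\angle(a,a')\in[0,\pi]$ for the angle between
nonzero vectors. The diagonal matrix with entries $\one_{z_i>0}$ is
$\Delta(z)$. Finally, $\mathcal N(T,\gamma)$ is the least size of a Euclidean
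$\gamma$-net of $T$ that is contained in $T$.

\section{Setting and preliminary results}\label{sec:setting}

\subsection{Setting}
Given $W_0\in\RR^{N\times d}$, $W_1,\dots,W_{L-1}\in\RR^{N\times N}$,
$W_L\in\RR^{1\times N}$ and biases $b_0,\dots,b_L$ of matching sizes, define
\[
F_0(x):=x,\qquad F_{\ell+1}(x):=\ReLU(W_\ell F_\ell(x)+b_\ell),\qquad
\Phi(x):=W_LF_L(x)+b_L ,
\]
where $\ReLU$ takes the positive part of each coordinate. The following
assumption is in force throughout.

\begin{assumption}
We have $N\ge d$, and all entries of all weights and biases are independent.
The entries of $W_0,\dots,W_{L-1}$ are centered Gaussian with variance $2/N$,
and those of $W_L$ are standard Gaussian.
\end{assumption}

The biases are called \emph{symmetric} if each of their entries has a
symmetric law. This includes \emph{zero-bias} networks, where all $b_\ell$
vanish.

\subsection{The Lipschitz constant and the activation patterns}
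Set
\[
D_\ell(x):=\Delta(W_\ell F_\ell(x)+b_\ell),\qquad J_0(x):=I_d,\qquad
J_{\ell+1}(x):=D_\ell(x)W_\ell J_\ell(x).
\]
Let $\Omega_\ell$ be the open set of all $x\neq0$ for which no coordinate of
any $W_jF_j(x)+b_j$ with $j<\ell$ vanishes, and let $\Omega:=\Omega_L$. The
set of \emph{activation patterns} of the first $\ell$ layers is
\[
\Sigma_\ell:=\{(D_0(x),\dots,D_{\ell-1}(x)):\ x\in\Omega_\ell\},
\qquad \#\Sigma_0=1 .
\]
The pattern is locally constant on $\Omega_\ell$, so $J_\ell$ is the Jacobian
of $F_\ell$ there. For zero-bias networks $F_\ell(x)=J_\ell(x)x$, and
$\Omega_\ell$ and $J_\ell$ are invariant under positive scaling of $x$.

\begin{lemma}\label{lem:generic}
\begin{enumerate}[label=\textup{(\roman*)}]
\item For fixed $x$ and $\ell<L$, almost surely, if
$x\in\Omega_\ell\setminus\Omega_{\ell+1}$ then $F_\ell$ vanishes near $x$.
\item Almost surely, $\Lip_2(\Phi)=\sup_{x\in\Omega}\|W_LJ_L(x)\|$, and each
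$F_\ell$ has Euclidean Lipschitz constant
$\sup_{x\in\Omega_\ell}\|J_\ell(x)\|$. Here $\sup\varnothing:=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on everything except $W_\ell$. If $F_\ell(x)\ne0$, then almost
surely no coordinate of $W_\ell F_\ell(x)+b_\ell$ vanishes. If $F_\ell(x)=0$
and $x\in\Omega_\ell$, then $\ell\ge1$ and all coordinates of
$W_{\ell-1}F_{\ell-1}+b_{\ell-1}$ are negative at $x$, hence near $x$. This
proves (i). By (i) and Fubini's theorem, almost surely $F_\ell$ is constant
near almost every point outside $\Omega_\ell$. Now (ii) follows, because the
Lipschitz constant of a Lipschitz map on $\RR^d$ is the essential supremum of
the norm of its derivative.
\end{proof}

\subsection{Standard tools}
Below, $g$ denotes a standard Gaussian vector.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item\label{T:cells} \emph{Hyperplane arrangements}
\cite[Proposition~6.1.1]{Ma}. For $m\ge k$ affine functions $f_i$ on $\RR^k$,
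the vector $(\one_{f_i(x)>0})_{i\le m}$ takes at most
$\sum_{j\le k}\binom mj\le(\ee m/k)^k$ values. (After lowering all $f_i$
slightly, each of these values is taken on an open cell.)

\item\label{T:nets} \emph{Nets} \cite[Sections~4.2 and~4.4]{Ve}. Each subset
of the unit ball of $\RR^k$ has a $\delta$-net of size at most
$(1+2/\delta)^k$. The ball contains a $\delta$-separated set of size at least
$\delta^{-k}$. A symmetric matrix satisfies
$\|M\|\le2\max_u|\langle u,Mu\rangle|$, where $u$ runs through any
$\frac14$-net of the unit sphere.

\item\label{T:sym} \emph{Symmetrization} \cite[Lemma~6.3]{LT}. For independent
integrable matrix-valued processes $Z_i(t)$ and independent uniform signs
$s_i$,
\[
\EE\exp\Big(\sup_t\Big\|\sum_i\big(Z_i(t)-\EE Z_i(t)\big)\Big\|\Big)
\le\EE\exp\Big(2\sup_t\Big\|\sum_is_iZ_i(t)\Big\|\Big).
\]

\item\label{T:gauss} \emph{Dudley and Sudakov}
\cite[Theorems~8.1.3 and~7.4.1]{Ve}. For a bounded nonempty set $T$, the
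quantity $w(T):=\EE\sup_{v\in T}\langle g,v\rangle$ satisfies
$w(T)\lesssim\int_0^\infty\sqrt{\ln\mathcal N(T,\gamma)}\,d\gamma$. If $T$ is
$\delta$-separated, then $w(T)\gtrsim\delta\sqrt{\ln\#T}$.

\item\label{T:conc} \emph{Gaussian concentration} \cite[Theorem~5.6]{BLM}. If
$f$ is $\kappa$-Lipschitz and $t\ge0$, then
$\PP(f(g)\ge\EE f(g)+t)\le\exp(-t^2/(2\kappa^2))$.
\end{enumerate}

\section{Uniform bounds on the Jacobians}\label{sec:jac}

We first count the activation patterns. We then study a single layer on a
fixed subspace, and take a union bound over pairs of patterns. Throughout,
\[
K:=(\ee NL/d)^d\ \ge\ (\ee L)^d .
\]

\subsection{The number of activation patterns}
For a tuple $\sigma=(D_0,\dots,D_{L-1})$ of diagonal $0/1$ matrices, put
$G^\sigma:=W_LD_{L-1}W_{L-1}\cdots D_0W_0$. Let $\hat\sigma$ be uniformly
distributed over the $2^{NL}$ tuples and independent of the network. The main
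theorem uses only the case $t=0$ of the next lemma.

\begin{lemma}\label{lem:count}
If the biases are symmetric, then for every $t\ge0$,
\[
\EE\,\#\{\sigma\in\Sigma_L:\ \|G^\sigma\|\ge t\}
\le K\cdot\PP(\|G^{\hat\sigma}\|\ge t).
\]
Moreover, $\EE\,\#\Sigma_\ell\le K$ for all $\ell\le L$.
\end{lemma}

\begin{proof}
Fix $\sigma$. Freezing the activations at $\sigma$ gives the affine maps
\begin{equation}\label{eq:frozen}
z_0(x):=W_0x+b_0,\qquad z_j(x):=W_jD_{j-1}z_{j-1}(x)+b_j\quad(1\le j<L).
\end{equation}
If $x\in\Omega$ has pattern $\sigma$, then $z_j(x)=W_jF_j(x)+b_j$ for all
$j$, so all coordinates of all $(2D_j-I)z_j(x)$ are positive.

Let $S=(S_0,\dots,S_{L-1})$ be a tuple of diagonal $\pm1$ matrices, and put
$S_{-1}:=I_d$ and $S_L:=1$. The substitution
\[
W_j\mapsto S_jW_jS_{j-1},\qquad b_j\mapsto S_jb_j\qquad(0\le j\le L)
\]
preserves the law of the network. Since diagonal matrices commute, it turns
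$z_j$ into $S_jz_j$ and leaves $G^\sigma$ unchanged. So $\sigma$ can be a
pattern of the new network only if the diagonals of the matrices
$(2D_j-I)S_j$ list the signs of the $NL$ original affine functions $(z_j)_i$
at some point. Different $S$ give different lists. By \ref{T:cells}, for any
values of the parameters this happens for at most $K$ of the $2^{NL}$ choices
of $S$. Averaging over $S$ gives
\[
\PP(\sigma\in\Sigma_L,\ \|G^\sigma\|\ge t)
\le K\,2^{-NL}\,\PP(\|G^\sigma\|\ge t).
\]
Summing over $\sigma$ proves the first claim. The second is the case $t=0$,
applied with depth $\ell$.
\end{proof}

\subsection{A single layer}
For nonzero $a,a'\in\RR^n$, let
\[
R_{a,a'}:=I-2\,\EE\big[\one_{\langle g,a\rangle>0}\,
\one_{\langle g,a'\rangle>0}\;gg^T\big].
\]

\begin{lemma}\label{lem:R}
Let $\theta:=\angle(a,a')$. Then $0\preceq R_{a,a'}\preceq\frac{2\theta}\pi I$.
If $\theta\le\pi/2$ and $|\langle u,a\rangle|\le\frac14\|u\|\|a\|$, then
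\[
\langle u,R_{a,a'}u\rangle\ge\frac{\theta}{4\pi}\|u\|^2 .
\]
\end{lemma}

\begin{proof}
We have $R_{a,a'}=0$ if $\theta=0$, by the symmetry of $g$, and $R_{a,a'}=I$
if $\theta=\pi$. Otherwise let $w_\pm$ be the unit vectors along
$a/\|a\|\pm a'/\|a'\|$, and extend them to an orthonormal basis. Write the
first two coordinates of $g$ as $(r\cos\varphi,r\sin\varphi)$, where
$\varphi$ is uniform on $[-\pi,\pi]$ and independent of $r$, and $\EE r^2=2$.
The indicators restrict $\varphi$ to $|\varphi|<(\pi-\theta)/2$. Off-diagonal
entries vanish by reflection, and integrating $\cos^2\varphi$,
$\sin^2\varphi$ and $1$ over this interval gives
\[
R_{a,a'}=\frac\theta\pi I-\frac{\sin\theta}\pi\big(w_+w_+^T-w_-w_-^T\big).
\]
The first claim follows from $0\le\sin\theta\le\theta$. For the second, let
$u\ne0$. Since $\sin(\pi/12)>1/4$, the angle $\angle(u,a)$ is within $\pi/12$
of $\pi/2$. Also $\angle(a,w_+)=\theta/2\le\pi/4$. Hence
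$\angle(u,w_+)\in[\pi/6,5\pi/6]$, so
$\langle u,w_+\rangle^2\le\frac34\|u\|^2$, and the formula gives the claim.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $W\in\RR^{N\times n}$ have independent centered Gaussian entries of
variance $2/N$. Fix a subspace $V\subseteq\RR^n$ of dimension at most $k$,
where $1\le k\le N$, and let $\eps\in(0,1]$. With probability at least
$1-2(3\ee N/k)^{2k}\exp(-\eps^2N/1024)$,
\begin{equation}\label{eq:wdc}
\big|\langle\Delta(Wa)Wu,\Delta(Wa')Wv\rangle
-\langle u,(I-R_{a,a'})v\rangle\big|\le\eps\|u\|\|v\|
\end{equation}
for all $a,a'\in V\setminus\{0\}$ and all $u,v\in V$.
\end{lemma}

\begin{proof}
The factor $(3\ee N/k)^{2k}$ increases with $k$, so by rotation invariance we
may assume $V=\RR^k$. Write the rows of $W$ as $\sqrt{2/N}\,g_i^T$, and put
$\xi_i:=\one_{\langle g_i,a\rangle>0}\one_{\langle g_i,a'\rangle>0}$. The
assertion \eqref{eq:wdc} says that
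\[
Z:=\sup_{a,a'}\Big\|\sum_{i=1}^N
\big(\xi_ig_ig_i^T-\EE[\xi_ig_ig_i^T]\big)\Big\|\le\frac{\eps N}2 .
\]
Given the $g_i$, the vector $\xi$ takes at most $(\ee N/k)^{2k}$ values by
\ref{T:cells}. Let $U$ be a $\frac14$-net of $\Sph^{k-1}$ with $\#U\le9^k$,
and let $0<\mu\le\frac14$. Apply \ref{T:sym} and \ref{T:nets}, bound the
maximum by a sum, and integrate over the signs:
\[
\EE\,\ee^{\mu Z/4}
\le\EE\max_{\xi,\,u\in U}
\exp\Big(\mu\Big|\sum_is_i\xi_i\langle g_i,u\rangle^2\Big|\Big)
\le2\Big(\frac{\ee N}k\Big)^{2k}\sum_{u\in U}
\EE\prod_{i=1}^N\cosh\big(\mu\langle g_i,u\rangle^2\big).
\]
The factors of the product are independent, and each has mean
\[
\tfrac12\big((1-2\mu)^{-1/2}+(1+2\mu)^{-1/2}\big)
\le(1-4\mu^2)^{-1/2}\le\ee^{4\mu^2}.
\]
By Markov's inequality,
$\PP(Z>\eps N/2)\le2(3\ee N/k)^{2k}\exp(4\mu^2N-\mu\eps N/8)$. Take
$\mu=\eps/64$.
\end{proof}

\subsection{The recursion}
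The error per layer and the total error will be
\[
\eps:=160\sqrt{(\ln K)/N}\qquad\text{and}\qquad\eta:=L\eps .
\]
Write $N=\rho\,dL^2\ln(\ee L)$. If $\rho\ge\ee$, then
$\ln K\le d\ln(\rho(\ee L)^4)\le5d\ln(\ee L)\ln\rho$, and therefore
$\eta\le160\sqrt{5(\ln\rho)/\rho}$. So there is an absolute constant
$C_0\ge\ee$ such that $N\ge C_0dL^2\ln(\ee L)$ implies
\begin{equation}\label{eq:param}
\eta\le10^{-4}\qquad\text{and}\qquad\eta\ln K\le d\ln(\ee L).
\end{equation}

For two inputs $x,y$ and a unit vector $\nu\in\RR^d$, we abbreviate
\begin{gather*}
u_\ell:=J_\ell(x)\nu,\qquad v_\ell:=J_\ell(y)\nu,\qquad
t_\ell:=\|u_\ell-v_\ell\|^2,\\
V_\ell:=\ran J_\ell(x)+\ran J_\ell(y),\qquad
\theta_\ell:=\angle(F_\ell(x),F_\ell(y)),\qquad
R_\ell:=R_{F_\ell(x),F_\ell(y)} .
\end{gather*}
Note that $t_0=0$. Part (a) below ensures that $\theta_\ell$ and $R_\ell$ are
defined.

\begin{proposition}\label{prop:rec}
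Let $\Phi$ be zero-bias and $N\ge C_0dL^2\ln(\ee L)$. There is an event $\E$,
determined by $W_0,\dots,W_{L-1}$ and of probability at least
$1-(\ee L)^{-2d}$, on which $\#\Sigma_L\le K^4$ and the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $\ell\le L$ and $x\in\Omega_\ell$, we have
$\|J_\ell(x)^TJ_\ell(x)-I\|\le2\eta$. In particular,
$\frac12\|z\|^2\le\|J_\ell(x)z\|^2\le2\|z\|^2$ for all $z$, and
$F_\ell(x)\neq0$.
\item For $\ell<L$, $x,y\in\Omega$ and $u,v\in V_\ell$,
\[
\big|\langle D_\ell(x)W_\ell u,D_\ell(y)W_\ell v\rangle
-\langle u,(I-R_\ell)v\rangle\big|\le\eps\|u\|\|v\| .
\]
\item For $\ell<L$, $x,y\in\Omega$ and $\nu\in\Sph^{d-1}$,
\begin{equation}\label{eq:rec}
\big|t_{\ell+1}-t_\ell-2\langle u_\ell,R_\ell v_\ell\rangle\big|\le5\eps .
\end{equation}
\end{enumerate}
Moreover, each fixed $x\ne0$ lies in $\Omega$ almost surely on $\E$.
\end{proposition}

\begin{proof}
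Let $\E$ be the event that $\#\Sigma_\ell\le K^4$ for all $\ell\le L$, and
that $W_\ell$ satisfies \eqref{eq:wdc} on $V_\ell$ for all $\ell<L$ and
$x,y\in\Omega_\ell$. By Lemma~\ref{lem:count},
$\PP(\#\Sigma_\ell>K^4)\le K^{-3}$. Now condition on $W_0,\dots,W_{\ell-1}$
with $\#\Sigma_\ell\le K^4$. The space $V_\ell$ has dimension at most $2d$
and is determined by a pair of patterns in $\Sigma_\ell$. It thus ranges over
at most $K^8$ fixed subspaces. Since $(3\ee N/(2d))^{4d}\le K^6$,
Lemma~\ref{lem:layer} shows that $W_\ell$ violates \eqref{eq:wdc} on one of
them with probability at most $K^8\cdot2K^6\cdot K^{-25}\le K^{-3}$.
Altogether, $\PP(\E^c)\le2LK^{-3}\le K^{-2}\le(\ee L)^{-2d}$.

On $\E$, induction on $\ell$ gives
\[
(1-\eps)^\ell\|z\|^2\le\|J_\ell(x)z\|^2\le(1+\eps)^\ell\|z\|^2
\qquad(x\in\Omega_\ell,\ z\in\RR^d).
\]
Indeed, this bound implies $F_\ell(x)=J_\ell(x)x\neq0$, so \eqref{eq:wdc}
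applies with $a=a'=F_\ell(x)$, $R_{a,a}=0$ and $u=v=J_\ell(x)z$, and yields
the bound for $\ell+1$. As $(1-\eps)^L\ge1-\eta$ and $(1+\eps)^L\le1+2\eta$,
we obtain (a). Part (b) is \eqref{eq:wdc} with $a=F_\ell(x)$ and
$a'=F_\ell(y)$. For (c), expand
\[
t_{\ell+1}=\|u_{\ell+1}\|^2+\|v_{\ell+1}\|^2
-2\langle u_{\ell+1},v_{\ell+1}\rangle
\]
and apply (b) to the pairs $(x,x)$, $(y,y)$ and $(x,y)$. The total error is
at most $\eps(\|u_\ell\|+\|v_\ell\|)^2\le4(1+2\eta)\eps\le5\eps$.

Finally, (a) shows that $F_\ell$ cannot vanish near a point of $\Omega_\ell$,
so the last assertion follows from Lemma~\ref{lem:generic}(i).
\end{proof}

\section{The upper bound for zero-bias networks}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $\Phi$ be zero-bias and $N\ge C_0dL^2\ln(\ee L)$. With probability at
least $1-\exp(-d\ln(\ee L))$,
\[
\Lip_p(\Phi)\le C\,A_p(d)\sqrt{\ln(\ee L)}
\qquad\text{for all }p\in[1,\infty].
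\]
\end{theorem}

\begin{proof}
Since $\|z\|_2\le d^{-1/2}A_p(d)\|z\|_p$, it suffices to treat $p=2$.
Condition on hidden weights in $\E$. By Lemma~\ref{lem:generic}(ii) and
scale invariance, almost surely
\[
\Lip_2(\Phi)=\sup_{v\in T}\langle W_L^T,v\rangle,\qquad
T:=\{J_L(x)\nu:\ x\in\Omega\cap\Sph^{d-1},\ \nu\in\Sph^{d-1}\}.
\]
By Proposition~\ref{prop:rec}(a), $T$ lies in the ball of radius $2$ about
the origin.

\emph{Step 1 (Nearby inputs have nearby Jacobians).}
Let $x,y\in\Omega\cap\Sph^{d-1}$. By Proposition~\ref{prop:rec}(a) and
Lemma~\ref{lem:generic}(ii), $F_\ell$ is $2$-Lipschitz and
$\|F_\ell(x)\|\ge\frac12$. The elementary inequality
$\angle(a,a')\le\pi\|a-a'\|/\|a\|$ gives $\theta_\ell\le4\pi\|x-y\|$. Hence
$2\langle u_\ell,R_\ell v_\ell\rangle\le8\theta_\ell/\pi\le32\|x-y\|$ by
Lemma~\ref{lem:R}. Summing \eqref{eq:rec} over $\ell$ and maximizing over
$\nu$, we get
\begin{equation}\label{eq:modulus}
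\|J_L(x)-J_L(y)\|^2\le32L\|x-y\|+5\eta .
\end{equation}

\emph{Step 2 (Dudley's inequality).}
Let $0<\gamma\le4$. Moving $\nu$ to a point of a $\gamma/4$-net of
$\Sph^{d-1}$ changes $J_L(x)\nu$ by at most $\gamma/2$. If
$\gamma^2\ge40\eta$, we also move $x$ to a point of a $\gamma^2/(256L)$-net
of $\Omega\cap\Sph^{d-1}$. By \eqref{eq:modulus}, this costs at most another
$\gamma/2$. If $\gamma^2<40\eta$, we keep all matrices $J_L(x)$, of which
there are at most $K^4$. Thus \ref{T:nets} gives
\[
\ln\mathcal N(T,\gamma)\le d\ln(CL/\gamma^3)
+\one_{\gamma^2<40\eta}\cdot4\ln K .
\]
Integrating the square root over $(0,4]$, we obtain from \ref{T:gauss} and
\eqref{eq:param} that
\[
w(T)\lesssim\sqrt{d\ln(\ee L)}+\sqrt{\eta\ln K}\le2\sqrt{d\ln(\ee L)} .
\]
By \ref{T:conc} with $\kappa=2$, the supremum exceeds
$w(T)+4\sqrt{d\ln(\ee L)}$ with probability at most $(\ee L)^{-2d}$. Adding
$\PP(\E^c)$, the failure probability is at most
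$2(\ee L)^{-2d}\le(\ee L)^{-d}$.
\end{proof}

\begin{remark}
Theorem~4.1 of \cite{DFGSV} also bounds the formal gradient $W_LJ_L(x)$ at
points $x\neq0$ outside $\Omega$. This is not needed for the Lipschitz
constant, but it follows too: almost surely on $\E$, every $x\ne0$ has its
pattern in $\Sigma_L$. To see this, fix a tuple $\sigma$ in
\eqref{eq:frozen}. The weight rows of inactive neurons do not affect later
layers. Given the other rows, the gradients of the inactive coordinates
$(z_j)_i$ are therefore independent Gaussian vectors, and they have densities
on $\RR^d$ as long as $D_{j-1}W_{j-1}\cdots D_0W_0$ is injective. Almost
surely, for every $\sigma$, any $d$ or fewer of those with densities are
linearly independent. Now argue by induction on the length of the pattern of
$x$, where Proposition~\ref{prop:rec}(a) supplies injectivity. The coordinates
that vanish at $x$ are inactive and have gradients orthogonal to $x$. So there
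are fewer than $d$ of them, and their gradients are linearly independent. A
small move of $x$ makes them all negative without changing the pattern.
\end{remark}

\section{The lower bound for zero-bias networks}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\Phi$ be zero-bias, with $d\ge3$, $d\ln(\ee L)\ge C$ and
$N\ge C_0dL^2\ln(\ee L)$. With probability at least
$1-\exp(-cd\ln(\ee L))$,
\[
\Lip_p(\Phi)\ge c\,A_p(d)\sqrt{\ln(\ee L)}
\qquad\text{for all }p\in[1,\infty].
\]
\end{theorem}

The proof uses \eqref{eq:rec} in the opposite direction.

\begin{proposition}\label{prop:sep}
On $\E$, let $\nu\in\Sph^{d-1}$ and $x,y\in\Omega\cap\nu^\perp$ satisfy
$\langle x,y\rangle\ge0$ and $\sin\angle(x,y)\ge1/(2\ee L)$. Then
$\|J_L(x)\nu-J_L(y)\nu\|^2\ge1/200$.
\end{proposition}

\begin{proof}
\emph{Step 1 (The angles add up to a constant).}
We claim that $\Theta:=\sum_{\ell<L}\theta_\ell\ge1/(4\ee)$. To prove it we
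may assume $\Theta\le\frac14$. For $\lambda\in\RR$, put
$q_\ell:=F_\ell(x)-\lambda F_\ell(y)\in V_\ell$. The vectors $q_{\ell+1}$ and
$W_\ell q_\ell$ agree on the coordinates that are active for both $x$ and
$y$. So Proposition~\ref{prop:rec}(b) and Lemma~\ref{lem:R} give
\[
\|q_{\ell+1}\|^2\ge
\langle D_\ell(x)W_\ell q_\ell,D_\ell(y)W_\ell q_\ell\rangle
\ge(1-\theta_\ell-\eps)\|q_\ell\|^2 .
\]
Consequently, for every $\ell$ and $\lambda$,
\[
\|q_\ell\|^2\ge(1-\Theta-\eta)\|q_0\|^2\ge\tfrac12\|x\|^2\sin^2\theta_0 .
\]
The minimum of the left side over $\lambda$ is
$\|F_\ell(x)\|^2\sin^2\theta_\ell\le2\|x\|^2\theta_\ell^2$. Hence
$\theta_\ell\ge\frac12\sin\theta_0\ge1/(4\ee L)$, which proves the claim.

\emph{Step 2 (Each angle separates the derivatives).}
All $\theta_\ell$ are at most $\pi/2$, since $\langle x,y\rangle\ge0$ and
$F_\ell$ has nonnegative coordinates for $\ell\ge1$. As $\nu\perp x$,
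Proposition~\ref{prop:rec}(a) gives
\[
|\langle u_\ell,F_\ell(x)\rangle|
=|\langle\nu,(J_\ell(x)^TJ_\ell(x)-I)x\rangle|
\le2\eta\|x\|\le\tfrac14\|u_\ell\|\|F_\ell(x)\| .
\]
Lemma~\ref{lem:R} and $\|u_\ell\|^2\ge\frac12$ now yield
$\langle u_\ell,R_\ell u_\ell\rangle\ge\theta_\ell/(8\pi)$. Exchanging $x$
and $y$ gives the same bound for $v_\ell$. Therefore
\[
2\langle u_\ell,R_\ell v_\ell\rangle
=\langle u_\ell,R_\ell u_\ell\rangle+\langle v_\ell,R_\ell v_\ell\rangle
-\langle u_\ell-v_\ell,R_\ell(u_\ell-v_\ell)\rangle
\ge\frac{2\theta_\ell}\pi\Big(\frac18-t_\ell\Big),
\]
and \eqref{eq:rec} implies
\[
\frac18-t_{\ell+1}\le\Big(1-\frac{2\theta_\ell}\pi\Big)
\Big(\frac18-t_\ell\Big)+5\eps .
\]
The factors $1-2\theta_\ell/\pi$ lie in $[0,1]$, so iterating from $t_0=0$
gives $\frac18-t_L\le\frac18\ee^{-2\Theta/\pi}+5\eta$. By Step~1 and
\eqref{eq:param},
$t_L\ge\frac18(1-\ee^{-1/(2\pi\ee)})-5\cdot10^{-4}>1/200$.
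\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix orthogonal unit vectors $\nu$ and $x_0$. By \ref{T:nets}, the unit ball
of $\{\nu,x_0\}^\perp$ contains a $1/(\ee L)$-separated set $P$ with
$\#P\ge(\ee L)^{d-2}$. For distinct $z,z'\in P$, the points $x=x_0+z$ and
$y=x_0+z'$ satisfy $\langle x,y\rangle\ge0$ and
\[
4\sin^2\angle(x,y)\ge\|x\|^2\|y\|^2-\langle x,y\rangle^2
=\|z-z'\|^2+\|z\|^2\|z'\|^2-\langle z,z'\rangle^2\ge(\ee L)^{-2}.
\]
Condition on hidden weights in $\E$. Almost surely the finite set $x_0+P$
lies in $\Omega$. By Proposition~\ref{prop:sep}, the vectors $J_L(x)\nu$ with
$x\in x_0+P$ are $200^{-1/2}$-separated, and their norms are at most $2$.
Since $d-2\ge d/3$, \ref{T:gauss} and \ref{T:conc} show that
\[
\max_{x\in x_0+P}\langle\nabla\Phi(x),\nu\rangle
=\max_{x\in x_0+P}\langle W_L^T,J_L(x)\nu\rangle\ge c\sqrt{d\ln(\ee L)}
\]
with conditional probability at least $1-\exp(-cd\ln(\ee L))$. In that case
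$\Lip_p(\Phi)\ge c\sqrt{d\ln(\ee L)}/\|\nu\|_p$ for all $p$. The choice
$\nu=(1,0,\dots,0)$ gives the theorem for $p\le2$, and
$\nu=d^{-1/2}(1,\dots,1)$ gives it for $p\ge2$. The total failure probability
is at most $(\ee L)^{-2d}+2\exp(-cd\ln(\ee L))$. As $d\ln(\ee L)\ge C$, this
has the required form after decreasing $c$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} and a union bound give the main
result.

\begin{theorem}\label{thm:main}
For suitable absolute constants $C,c>0$, every zero-bias network with
\[
d\ge3,\qquad d\ln(\ee L)\ge C,\qquad N\ge C\,dL^2\ln(\ee L)
\]
satisfies, with probability at least $1-\exp(-cd\ln(\ee L))$,
\[
c\,A_p(d)\sqrt{\ln(\ee L)}\le\Lip_p(\Phi)\le C\,A_p(d)\sqrt{\ln(\ee L)}
\qquad\text{for all }p\in[1,\infty].
\]
\end{theorem}

\section{Networks with biases}\label{sec:bias}

If a logarithm of the width is allowed, Lemma~\ref{lem:count} gives an upper
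bound without the recursion.

\begin{theorem}\label{thm:bias}
Let the biases be symmetric, let $\beta\ge0$, and assume
$N\ge CL\,(d\ln(\ee NL/d)+\beta)$. With probability at least
$1-\ee^{-\beta}$,
\[
\Lip_p(\Phi)\le C\,A_p(d)\sqrt{\ln(\ee NL/d)+\beta/d}
\qquad\text{for all }p\in[1,\infty].
\]
\end{theorem}

\begin{proof}
Again it suffices to treat $p=2$. By Lemmas~\ref{lem:generic}(ii)
and~\ref{lem:count}, for $t>0$,
\[
\PP(\Lip_2(\Phi)\ge t)\le K\cdot\PP(\|G^{\hat\sigma}\|\ge t).
\]
For a fixed vector $h$ and $j<L$, the vector $W_j^Th$ is $\sqrt{2/N}\,\|h\|$
times a standard Gaussian vector. Applying this from the last layer to the
first shows that $\|G^{\hat\sigma}\|^2$ has the law of
$Y_1\cdots Y_L\|g\|^2$. Here the factors are independent, $g$ is standard
Gaussian in $\RR^d$, and
$Y_j=\frac2N\sum_{i\le N}\xi_{ji}\gamma_{ji}^2$ with independent uniform
$\xi_{ji}\in\{0,1\}$ and standard Gaussian $\gamma_{ji}$.

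Since $y\le\ee^{y-1}$, the event $Y_1\cdots Y_L>\ee$ forces
$\sum_{j,i}(2\xi_{ji}\gamma_{ji}^2-1)>N$. Bernstein's inequality
\cite[Theorem~2.8.1]{Ve} states that a sum of $m$ independent centered
variables with sub-exponential norms $\lesssim1$ exceeds $s$ with probability
at most $2\exp(-c\min\{s^2/m,s\})$. With $m=NL$ and $s=N$, this is
$2\ee^{-cN/L}$.

Put $r:=\ln K+\beta+2$, so that $cN/L\ge r$ if $C$ is large. By \ref{T:conc},
$\PP(\|g\|\ge\sqrt d+\sqrt{2r})\le\ee^{-r}$. Hence
\[
\PP\big(\Lip_2(\Phi)\ge\sqrt\ee\,(\sqrt d+\sqrt{2r})\big)
\le3K\ee^{-r}\le\ee^{-\beta}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:bias}
\begin{enumerate}[leftmargin=*]
\item In \cite[Theorem~6.3]{DFGSV}, the biases enter through a parameter
$\lambda C_\tau\ge1$. The Lipschitz bound stated there follows by taking
$\beta=d(L+\ln(\lambda C_\tau N/d))$. Indeed, $\beta\ge\ln K$, and the width
assumptions of that theorem imply $N\ge CL\beta$.
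\item If $N\le d(\ee L)^\alpha$, then
$\ln(\ee NL/d)\le(1+\alpha)\ln(\ee L)$. With $\beta=d\ln(\ee L)$, the upper
bound then matches Theorem~\ref{thm:lowerbias} below up to a factor
$C\sqrt{1+\alpha}$. We do not remove the term $\ln(N/d)$ for larger widths
with non-zero biases.
\item The conclusion of Theorem~\ref{thm:upper} already holds for
$N\ge CdL\ln(\ee L)$. In the additional range $N<C_0dL^2\ln(\ee L)$ we have
$\ln(\ee NL/d)\lesssim\ln(\ee L)$, so Theorem~\ref{thm:bias} applies with
$\beta=d\ln(\ee L)$.
\end{enumerate}
\end{remark}

The lower bound transfers by the scaling argument of
\cite[Theorem~6.6]{DFGSV}.

\begin{theorem}\label{thm:lowerbias}
Theorem~\ref{thm:lower} holds for arbitrary bias distributions.
\end{theorem}

\begin{proof}
For $r>0$, the map $x\mapsto\Phi(rx)/r$ has the same Lipschitz constants as
$\Phi$, and it is the network with biases $b_\ell/r$. As $r\to\infty$, it
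converges pointwise to the zero-bias network $\widetilde\Phi$ with the same
weights. Hence $\Lip_p(\Phi)\ge\Lip_p(\widetilde\Phi)$.
\end{proof}

\end{document}
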